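# How Softmax Preserves Data Modes: A Short Proof of Diagonalization under Class Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

With balanced classes, a Hadamard basis diagonalizes the softmax. With step-imbalanced classes, the main theorem of *How Cross-Entropy Learns Data Modes* states that softmax preserves a diagonal-plus-rank-one family, and gives the induced map in closed form. We prove this theorem, with all its formulas, by a short elementary argument. Once constants may be added to columns, the family is exactly diagonal and softmax acts on it entrywise. The rank-one term is a by-product of centering. The same coordinates give short proofs of that paper's limit theorems for the regularization path and the gradient flow, and establish its conjectured gradient-flow limit under uniform spectral initialization.

## 1 Introduction

Spectral analyses of linear networks start from a basis in which the logits and the loss gradient are both diagonal. For mean-squared error, any singular basis of the target will do (Saxe et al., 2014). For cross-entropy (CE), the basis must also survive the softmax. Garrod et al. (2025) showed that the Sylvester–Hadamard basis does so when classes are balanced.

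Imbalance appears to spoil this. Anonymous (2027), henceforth [DM], recovers an invariant family by adding a rank-one term to the diagonal one. That result, Theorem 1 of [DM], underlies the paper's analyses of both the regularization path (RP) and the gradient flow (GF). Its proof projects the softmax residual onto the singular bases, shows that the off-diagonal blocks cancel, and then computes what the projection missed.

We show that none of these computations is needed. This paper contains:

- **A short proof of softmax diagonalization.** We prove Theorem 1 of [DM] in full (Thm. 1). The complete argument is App. A, and uses only the definitions of softmax and of the Hadamard matrix.
- **Regularization path.** In the coordinates of that proof, we recover the four-variable reduction and the logarithmic convergence rate of [DM] without solving for the path (Thm. 2).
- **Gradient flow.** We shorten the proof of Theorem 8 of [DM], and strengthen its conclusion to convergence of the whole logit direction (Thm. 3).

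The last two items are applications. The first does not depend on them.

**Closely related work.** The statement of Thm. 1, its bases, and the variables $(\gamma,\delta)$ are due to [DM]. It is classical that the Hadamard basis diagonalizes exactly the matrices with entries $x_{i\oplus j}$. The idea of applying this to softmax is from Garrod et al. (2025), and Garrod et al. (2026) use it for deep models. [DM, Cor. 2] already shifts the *input* of the softmax by constants to simplify two vectors. Our addition is to shift the *output* as well, so that a single change of coordinates handles both sides of the theorem. For regularized minimizers, Hong & Ling (2024) obtain block structure under imbalance, and Du et al. (2026) obtain circulant structure under cyclic symmetry.

**Notation.** Indices start at $0$, and $\oplus$ is bitwise XOR. The $e_i$ are standard basis vectors, with $e_+=(1,0)^\top$ and $e_-=(0,1)^\top$. The softmax $\mathbb S$ acts on columns and $\exp$ acts on entries. For $M$ a power of two, the $M\times M$ Sylvester–Hadamard matrix is $\Phi_{ik}=(-1)^{\langle i,k\rangle}$, where $\langle i,k\rangle$ is the inner product of the binary expansions. Its columns are $\phi_0=\mathbf 1,\phi_1,\dots,\phi_{M-1}$, and we write $\Phi=[\mathbf 1\ \ \overline\Phi]$. From the definition,

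$$
\Phi^\top=\Phi,\qquad \Phi^2=MI,\qquad \Phi_{ik}\Phi_{jk}=\Phi_{i\oplus j,\,k}.
$$

## 2 Problem Setup and Background

**Data.** There are $K=2M$ classes. For $0\le i<M$, class $2i$, written $(i,+)$, has $R$ examples, and class $2i+1$, written $(i,-)$, has one. Put $s_+=\sqrt R$ and $s_-=1$. The label matrix and its centered version, the simplex-encoded label (SEL) matrix, are

$$
Y=I_M\otimes\begin{pmatrix}\mathbf 1_R^\top&0\\ \mathbf 0_R^\top&1\end{pmatrix},\qquad \widehat Z=\Big(I-\tfrac1K\mathbf 1\mathbf 1^\top\Big)Y .
$$

**Unconstrained features model.** The logits are $Z=WH$, with both factors trainable and inner dimension at least $K$. The CE loss $\mathcal L(Z)$, summed over examples, satisfies $-\nabla\mathcal L(Z)=Y-\mathbb S(Z)$. We call this matrix the *residual*.

**Regularization path.** We take the RP in its logit form,

$$
Z_\lambda\in\arg\min_Z\ \mathcal L(Z)+\lambda\|Z\|_*,\qquad\lambda>0. \tag{1}
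$$

**Gradient flow.** Without regularization, the factors follow

$$
\dot W=(Y-\mathbb S(WH))H^\top,\qquad \dot H=W^\top(Y-\mathbb S(WH)). \tag{2}
$$

Both problems lead to the same question: *which families of logits contain their own residuals, and why?*

## 3 Technical Tool: Softmax Diagonalization up to Column Shifts

The bases of [DM] are

$$
U=\Big[\tfrac{1}{\sqrt{2M}}\mathbf 1_M\otimes\begin{pmatrix}1\\-1\end{pmatrix}\quad \tfrac1{\sqrt M}\overline\Phi\otimes I_2\Big],\qquad
\widetilde V=\Big[\tilde v\quad v_0\quad \tfrac1{\sqrt M}\overline\Phi\otimes\begin{pmatrix}\mathbf 1_R/\sqrt R&\mathbf 0_R\\0&1\end{pmatrix}\Big],
$$

where

$$
\tilde v=\tfrac{1}{\sqrt{MR(R+1)}}\mathbf 1_M\otimes\begin{pmatrix}\mathbf 1_R\\R\end{pmatrix},\qquad
v_0=\tfrac{1}{\sqrt{M(R+1)}}\mathbf 1_M\otimes\begin{pmatrix}\mathbf 1_R\\-1\end{pmatrix}.
$$

Both have orthonormal columns, and $\mathbf 1^\top U=0$. For $\boldsymbol a=(\alpha,a,\boldsymbol a_+,\boldsymbol a_-)$, with $\boldsymbol a_\pm=(a_{\pm,k})_{k=1}^{M-1}$, define

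$$
\operatorname{diag}_{+1}(\boldsymbol a)=\big[\,\alpha e_0\quad \operatorname{diag}(a,\ \boldsymbol a_+\otimes e_++\boldsymbol a_-\otimes e_-)\,\big],\qquad
Z_{\boldsymbol a}=U\operatorname{diag}_{+1}(\boldsymbol a)\widetilde V^\top .
$$

We also use the mutually inverse substitutions

$$
(\gamma,\delta)=\sqrt{\tfrac2{R+1}}\Big(a+\tfrac{\alpha}{\sqrt R},\ a-\sqrt R\,\alpha\Big),\qquad
(\alpha,a)=\frac{\big(\sqrt R(\gamma-\delta),\ R\gamma+\delta\big)}{\sqrt{2(R+1)}}. \tag{3}
$$

**Theorem 1 (Softmax diagonalization up to rank one; [DM, Thm. 1]).** *For any $\alpha,a\in\mathbb R$ and $\boldsymbol a_\pm\in\mathbb R^{M-1}$, set*

$$
x_+=\tfrac1M\Big(\gamma\mathbf 1+\tfrac1{\sqrt R}\overline\Phi\boldsymbol a_+\Big),\qquad
x_-=\tfrac1M\big(\delta\mathbf 1+\overline\Phi\boldsymbol a_-\big),\qquad
X_\pm=\frac{2M}{\mathbf 1^\top\exp(x_\pm)+M}.
$$

*Then $Y-\mathbb S(Z_{\boldsymbol a})=Z_{\boldsymbol b}$, where $\boldsymbol b=(\beta,b,\boldsymbol b_+,\boldsymbol b_-)$ is given by*

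$$
(\beta,b)=\frac{\big(\sqrt R(X_+-X_-),\ RX_++X_-\big)}{\sqrt{2(R+1)}},\qquad
\boldsymbol b_\pm=s_\pm\Big(\mathbf 1-\frac{X_\pm}{2M}\overline\Phi^\top\exp(x_\pm)\Big). \tag{4}
$$

To see where these formulas come from, regroup the parameters into two vectors of length $M$,

$$
c(\boldsymbol a)=(c_+,c_-),\qquad c_+=(\gamma,\ \boldsymbol a_+/\sqrt R),\qquad c_-=(\delta,\ \boldsymbol a_-). \tag{5}
$$

For any such pair, let $D(c)$ be the $K\times K$ matrix with eigenvalue $c_{\pm,k}$ on $\phi_k\otimes e_\pm$:

$$
D(c)=\frac1M\sum_{\pm}\sum_{k=0}^{M-1}c_{\pm,k}\,(\phi_k\otimes e_\pm)(\phi_k\otimes e_\pm)^\top . \tag{6}
$$

The proof gives the following picture.

- $Z_{\boldsymbol a}$ is $D(c)Y$ with its columns centered. The SEL matrix corresponds to $c_\pm=\mathbf 1$.
- The numbers $\gamma$ and $\delta$ are the eigenvalues of the two constant modes. Centering sends both modes onto one left vector, which is why that vector carries two parameters.
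- $X_+$ and $X_-$ are the same two eigenvalues for the residual. The first formula in (4) is therefore just (3).

**Proof sketch.** The matrix $D(c)$ has entries $x_{\pm,i\oplus j}$ within each group of classes and zeros between the groups. All columns in a group have the same softmax denominator $N_\pm$. Up to a column shift, softmax is thus the entrywise map $z\mapsto(e^z-1)/N_\pm$, which preserves both the XOR pattern and the zeros. Centering gives the theorem. See App. A.

## 4 Regularization Path

In this section and the next, $M\ge2$. Call $\boldsymbol a$ *uniform* if $\boldsymbol a_+$ and $\boldsymbol a_-$ are multiples of $\mathbf 1$.

**Theorem 2 (RP reduction and limit).** *For every $\lambda>0$, problem (1) has a unique minimizer, and it equals $Z_{\boldsymbol a}$ for a uniform $\boldsymbol a$. As $\lambda\to0^+$,*

$$
Z_\lambda=\log(1/\lambda)\,\widehat Z+O(1).
$$

The first claim is the reduction in [DM, Thm. 2]. Normalizing the second gives the $O(1/\log\lambda^{-1})$ rate of [DM, Thm. 3]. The limiting direction was identified by Thrampoulidis et al. (2022). Our proof (App. B) reads the rate directly from the optimality conditions.

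## 5 Gradient-flow Path

Following [DM], a *balanced spectral initialization* has the form

$$
W_0=UA_0\Gamma^\top,\qquad H_0=\Gamma B_0\widetilde V^\top,\qquad W_0^\top W_0=H_0H_0^\top .
$$

Here $\Gamma$ has orthonormal columns, $A_0$ is diagonal, and $B_0$ is in the range of $\operatorname{diag}_{+1}$. Then $W_0H_0=Z_{\boldsymbol a}$ for some $\boldsymbol a$.

**Theorem 3 (GF limit).** *Start (2) from a balanced spectral initialization whose $\boldsymbol a$ is uniform, with $\gamma,\delta>0$ and $\boldsymbol a_\pm>0$. As $t\to\infty$,*

$$
W_tH_t=(\log t+\log\log t)\,\widehat Z+O(1).
$$

Under the same hypotheses, [DM, Thm. 8] shows that the majority and minority modes are $\Theta(\log t)$, with ratio tending to $\sqrt R$. Convergence of the full direction is conjectured there (Eq. (12)), the missing piece being upper bounds on $\gamma$ and $\delta$. In App. C we obtain these from the quantities $\gamma^2/\sqrt{\alpha^2+a^2}$ and $\delta^2/\sqrt{\alpha^2+a^2}$, whose derivatives each involve only one group.

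## 6 Discussion

The argument for Thm. 1 needs only that columns within a group be translates of one another. Partition the classes into finite abelian groups $G_1,\dots,G_r$ of any orders. For real vectors $x_\nu$ indexed by $G_\nu$, let $T(x)$ be block diagonal with blocks $(x_\nu(i-j))_{i,j\in G_\nu}$, and let $P=I-\mathbf 1\mathbf 1^\top/K$.

Every column of $T(x)$ in group $\nu$ has softmax denominator $N_\nu=\mathbf 1^\top\exp(x_\nu)+K-|G_\nu|$. Subtracting $1/N_\nu$ from those softmax columns and centering gives, for any one-hot $Y$,

$$
Y-\mathbb S\big(PT(x)Y\big)=PT(x')Y,\qquad x'_\nu=e_0-\frac{\exp(x_\nu)-\mathbf 1}{N_\nu}.
$$

Each block is diagonalized by the characters of its group. So an invariant family exists for any number of classes and groups, in line with the expectation in [DM, App. B.2].

We do not extend Thms. 2 and 3 to that setting, and Thm. 3 does not cover non-uniform or random initialization. We also do not revisit the finite-$\lambda$ and early-time emergence results of [DM], which can use Thm. 1 unchanged.

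## A Proof of Theorem 1

Write $A\equiv B$ if every column of $A-B$ is constant. Equivalent matrices have the same softmax, and they are equal if both have zero column sums. Right multiplication by $Y$ only repeats columns, so it preserves $\equiv$, and $\mathbb S(AY)=\mathbb S(A)Y$.

**Step 1: The family is diagonal up to shifts.** We claim that, for every $\boldsymbol a$,

$$
Z_{\boldsymbol a}\equiv D(c(\boldsymbol a))\,Y. \tag{7}
$$

For $k\ge1$, the columns of $U$ and $\widetilde V$ paired with $a_{\pm,k}$ are $u=\phi_k\otimes e_\pm/\sqrt M$ and $Y^\top u/s_\pm$. They contribute $c_{\pm,k}\,uu^\top Y$, which is the $(\pm,k)$ term of $D(c)Y$.

By (3), $\alpha\tilde v+av_0=Y^\top\big(\mathbf 1_M\otimes(\gamma,-\delta)^\top\big)/\sqrt{2M}$. The rest of $Z_{\boldsymbol a}$ is therefore

$$
\frac1{2M}\Big[\mathbf 1\mathbf 1^\top\otimes\begin{pmatrix}\gamma&-\delta\\-\gamma&\delta\end{pmatrix}\Big]Y
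\ \equiv\
\frac1{2M}\Big[\mathbf 1\mathbf 1^\top\otimes\begin{pmatrix}2\gamma&0\\0&2\delta\end{pmatrix}\Big]Y .
$$

The right side is the sum of the two $k=0$ terms of $D(c)Y$. This proves (7).

**Step 2: Softmax is entrywise up to shifts.** For any $c$, the entries of $D(c)$ between classes of opposite sign vanish, and the others are

$$
D(c)_{(i,\pm),(j,\pm)}=\frac1M\sum_k\Phi_{ik}\Phi_{jk}\,c_{\pm,k}=\Big(\frac{\Phi c_\pm}{M}\Big)_{i\oplus j}. \tag{8}
$$

Take $c=c(\boldsymbol a)$, so that $\Phi c_\pm/M=x_\pm$. Column $(j,\pm)$ consists of a permutation of $x_\pm$ and $M$ zeros, so its softmax denominator is $N_\pm=\mathbf 1^\top\exp(x_\pm)+M$.

Apply softmax to this column and subtract $1/N_\pm$. Each entry $z$ becomes $(e^z-1)/N_\pm$. The zeros remain zeros, and $x_\pm$ is replaced by $y_\pm=(\exp(x_\pm)-\mathbf 1)/N_\pm$. By (8) and $\Phi^2=MI$, the resulting matrix is $D(\Phi y_+,\Phi y_-)$. Since $I=D(\mathbf 1,\mathbf 1)$,

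$$
I-\mathbb S(D(c))\equiv D(c'),\qquad c'_\pm=\mathbf 1-\frac{\Phi\,(\exp(x_\pm)-\mathbf 1)}{N_\pm}. \tag{9}
$$

**Step 3: Read off the coefficients.** The rows of $\Phi$ are $\mathbf 1^\top$ and those of $\overline\Phi^\top$, and $\overline\Phi^\top\mathbf 1=0$. Hence

$$
c'_\pm=\Big(\frac{2M}{N_\pm},\ \ \mathbf 1-\frac{\overline\Phi^\top\exp(x_\pm)}{N_\pm}\Big)=\big(X_\pm,\ \boldsymbol b_\pm/s_\pm\big).
$$

Comparing (4) with (3) shows that $c'=c(\boldsymbol b)$. Applying (7), then (9), then (7) again gives

$$
Y-\mathbb S(Z_{\boldsymbol a})=\big(I-\mathbb S(D(c))\big)Y\equiv D(c')Y\equiv Z_{\boldsymbol b}.
$$

Both ends have zero column sums, so they are equal. ∎

## B Proofs for the Regularization Path

### B.1 Simplified formulas

For uniform $\boldsymbol a$, write $c_\pm=(g_\pm,p_\pm,\dots,p_\pm)$. Thus $(g_+,g_-)=(\gamma,\delta)$ and $\boldsymbol a_\pm=s_\pm p_\pm\mathbf 1$. We drop the sign from statements that hold for both groups. Put

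$$
E=e^{-p},\qquad F=e^{-(g+(M-1)p)/M}=Ee^{(p-g)/M},\qquad \kappa=\frac{M}{1+(M-1)E+MF}.
$$

Here $x=pe_0+\frac{g-p}{M}\mathbf 1$, so $\exp(x)=\big((1-E)e_0+E\mathbf 1\big)/F$. Theorem 1 shows that the residual is uniform, $\boldsymbol b_\pm=b_\pm\mathbf 1$, with

$$
X_\pm=2\kappa_\pm F_\pm,\qquad b_\pm=s_\pm\kappa_\pm(E_\pm+F_\pm). \tag{10}
$$

If $g,p\ge0$, then $\frac12\le\kappa\le M$. Set $\sigma=\sqrt{(R+1)/2}$ and $\rho=\sqrt{\alpha^2+a^2}$. By (3) and (4),

$$
2\rho^2=Rg_+^2+g_-^2,\qquad 2(\beta^2+b^2)=RX_+^2+X_-^2 . \tag{11}
$$

By (7), to prove $Z_{\boldsymbol a}=\ell\widehat Z+O(1)$ it suffices to show that $g_\pm$ and $p_\pm$ all equal $\ell+O(1)$.

### B.2 Proof of Theorem 2

**Reduction.** We apply the certificate argument of [DM, App. E.1] directly to the uniform family. The map $\boldsymbol a\mapsto Z_{\boldsymbol a}$ is an isometry. The rows of $\operatorname{diag}_{+1}(\boldsymbol a)$ are orthogonal, so its singular values are $\rho$ and the $|a_{\pm,k}|$.

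The objective in (1) is coercive, so it has a minimizer $Z_{\boldsymbol a}$ over uniform $\boldsymbol a$. By Thm. 1, this minimizer satisfies

$$
(\beta,b)\in\lambda\,\partial\|(\alpha,a)\|_2,\qquad b_\pm\in\lambda\,\partial|p_\pm|. \tag{12}
$$

Hence $\|Z_{\boldsymbol b}\|_{\rm op}\le\lambda$ and $\langle Z_{\boldsymbol b},Z_{\boldsymbol a}\rangle=\lambda\|Z_{\boldsymbol a}\|_*$. For every $Z$, convexity and norm duality give

$$
\mathcal L(Z)+\lambda\|Z\|_*\ \ge\ \mathcal L(Z_{\boldsymbol a})-\langle Z_{\boldsymbol b},Z-Z_{\boldsymbol a}\rangle+\langle Z_{\boldsymbol b},Z\rangle=\mathcal L(Z_{\boldsymbol a})+\lambda\|Z_{\boldsymbol a}\|_* .
$$

Log-sum-exp is strictly convex modulo constants, so equality forces $Z=Z_{\boldsymbol a}+\mathbf 1r^\top$ for some $r$. Then the losses agree and $Z^\top Z=Z_{\boldsymbol a}^\top Z_{\boldsymbol a}+Krr^\top$. No singular value decreases, and one increases unless $r=0$. So $Z_{\boldsymbol a}$ is the unique minimizer.

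**Limit.** If $\rho>0$, then (12) and (3) give $X_\pm=\lambda g_\pm/\rho$. Since $X_\pm$ and $b_\pm$ are positive, (12) therefore forces $g,p\ge0$.

Let $\lambda<\frac12$. From $E_\pm/2\le b_\pm\le\lambda$ we get $p_\pm>0$, and hence $b_\pm=\lambda$. Equations (11) and (12) give $sX\le\sqrt2\lambda$. By (10),

$$
s\kappa F\le\frac{\lambda}{\sqrt2},\qquad \Big(1-\frac1{\sqrt2}\Big)\lambda\le s\kappa E\le\lambda .
$$

Thus $p=\log(1/\lambda)+O(1)$. Also $e^{(p-g)/M}=F/E$ is bounded above, so $g\ge p-O(1)$. In particular, $\rho>0$ for small $\lambda$.

For the group with the larger $g$, (11) gives $\rho\le\sigma g$, so $2\kappa F=\lambda g/\rho\ge\lambda/\sigma$. For that group $F/E$ is also bounded away from zero. Hence $\max(g_+,g_-)\le\log(1/\lambda)+O(1)$. ∎

## C Proof of Theorem 3

### C.1 Logit dynamics

We first rederive the reduced flow of [DM, Cor. 1]. Substitute $W=UA\Gamma^\top$ and $H=\Gamma B\widetilde V^\top$ in (2). By Thm. 1,

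$$
\dot A=\operatorname{diag}_{+1}(\boldsymbol b)B^\top,\qquad \dot B=A\operatorname{diag}_{+1}(\boldsymbol b).
$$

These equations keep $A$ diagonal and $B$ in the range of $\operatorname{diag}_{+1}$. The residual is bounded, so the solution exists for all time.

Let $w$ be a diagonal entry of $A$, and let $h$ and $r$ be the corresponding rows of $B$ and $\operatorname{diag}_{+1}(\boldsymbol b)$. Then $\dot w=\langle r,h\rangle$ and $\dot h=wr$, so the balance $w^2=\|h\|^2$ persists. The logit row $z=wh$ therefore obeys

$$
\dot z=\|z\|\,r+\langle r,z\rangle\, z/\|z\|.
$$

By (10), this flow preserves uniformity. Using (3), it reads

$$
\dot p=2s\kappa p(E+F),\qquad \dot g=\rho X+\frac{g\dot\rho}{2\rho},\qquad \dot\rho=Rg_+X_++g_-X_- . \tag{13}
$$

All four coordinates increase, and so stay positive. Since $\dot p\ge pe^{-p}$, we have $p\to\infty$.

### C.2 Asymptotics

Let $\ell=\log t+\log\log t$. This is the scale suggested by the loss rates of Lyu & Li (2020), which we do not use.

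**Step 1: $g>p-M$ for large $t$.** This step sharpens the comparison in [DM, Lemma 24 and Prop. 17]. From $\dot\rho\ge s^2gX$ and the AM–GM inequality,

$$
\dot g\ge X\Big(\rho+\frac{s^2g^2}{2\rho}\Big)\ge\sqrt2\,sgX,\qquad\text{so}\qquad
\frac{\dot g}{g}\ge\frac{\sqrt2F}{E+F}\cdot\frac{\dot p}{p}.
$$

Whenever $p-g\ge M$ we have $F\ge eE$, and hence $\dot g/g\ge\theta\,\dot p/p$ with $\theta=\sqrt2e/(1+e)>1$.

If $p-g\ge M$ held for all large $t$, then $g$ would be at least a positive multiple of $p^\theta$. This contradicts $g<p\to\infty$. So $p-g<M$ at arbitrarily late times. At any sufficiently late time with $p-g=M$, we have $\dot g\ge\theta(1-M/p)\dot p>\dot p$. Thus $p-g$ cannot return to $M$ from below.

**Step 2: $p=\ell+O(1)$.** For large $t$ we now have $F\le eE$, so $\dot p=\Theta(pe^{-p})$ and

$$
\frac{d}{dt}\,\frac{e^p}{p}=\Big(1-\frac1p\Big)\frac{e^p}{p}\,\dot p=\Theta(1).
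$$

Hence $p-\log p=\log t+O(1)$. This gives $p\sim\log t$, and then $p=\ell+O(1)$. Theorem 8 of [DM] already follows.

**Step 3: $g\le\ell+O(1)$.** Define $q_\pm=\sigma g_\pm^2/\rho$. By (13) and (11),

$$
\dot q=2\sigma gX,\qquad Rq_++q_-=2\sigma\rho. \tag{14}
$$

Steps 1 and 2, with (10), give constants $C_1,C_2>0$ such that for large $t$

$$
g\ge\ell-C_1,\qquad X\le C_2\,\frac{e^{-(g-\ell)/M}}{t\log t}.
$$

The first bound holds for both groups, so $\rho\ge\sigma(\ell-C_1)$ and $g^2=q\rho/\sigma\ge q(\ell-C_1)$.

Fix $\eta>0$ with $4\sigma C_2e^{-\eta/M}\le1$. Suppose that $t$ is large and $q\ge\ell+C_1+3\eta$. Then

$$
g^2\ge(\ell+C_1+3\eta)(\ell-C_1)\ge(\ell+\eta)^2 .
$$

The function $ge^{-g/M}$ decreases for $g\ge M$, and $\ell+\eta\le2\log t$ for large $t$. Therefore

$$
\dot q\le2\sigma C_2\,\frac{(\ell+\eta)e^{-\eta/M}}{t\log t}\le\frac1t<\dot\ell .
$$

So, at late times, $q-\ell$ decreases whenever it is at least $C_1+3\eta$. It follows that $q_\pm\le\ell+C_3$ for some constant $C_3$ and all large $t$. By (14), $\rho\le\sigma(\ell+C_3)$, and so $g^2=q\rho/\sigma\le(\ell+C_3)^2$.

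All four coordinates equal $\ell+O(1)$, which gives $W_tH_t=\ell\widehat Z+O(1)$. ∎
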